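# Variational quantum simulation: a short proof of the warm-start variance bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warm starts aim to avoid barren plateaus by beginning the optimization where the loss still varies appreciably. For the iterative compression of real time evolution with $M$ parameters, Puig, Drudis, Thanasilp and Holmes proved that the loss variance is $\Omega(1/M^2)$ on a hypercube of width $\Theta(1/\sqrt M)$ around the previous solution. Here we give a short proof of their theorem, with the same hypotheses and slightly better constants. The proof reduces the variance to the mean of a single amplitude. This mean is explicit because the average of the circuit is a scalar multiple of the circuit at the center of the hypercube. We then show that the rate $1/M^2$ is optimal, and that it improves to $1/M$ when a constant fraction of the gates act non-trivially. We end with the extension to other fidelity losses.

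## I. Introduction

A variational quantum algorithm tunes the angles of a circuit using measured values of a loss. On a barren plateau the loss is exponentially concentrated, so that resolving its variations takes exponentially many measurements [1]. This concentration is an average over all angles, and it leaves room for small regions in which the loss behaves better. A warm start is an attempt to initialize in such a region.

Puig, Drudis, Thanasilp and Holmes [2] made this idea rigorous for a scheme that learns a time evolution one short step at a time (see, e.g., Ref. [3]). Their main result, Theorem 1 of Ref. [2], is an explicit lower bound on the loss variance around the solution of the previous step. It holds at every iteration and allows arbitrary fixed gates between the rotations. Its proof follows the variance through the circuit by a gate-by-gate recursion.

Here we prove that theorem without a recursion, and without averaging any density matrix or differentiating the circuit. The argument uses two complex amplitudes and one application each of the inequalities of Cauchy–Schwarz, Bessel and Jensen. Appendices A and B contain the whole proof and rely on no result of Ref. [2]. The remaining material concerns tightness and extensions.

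## II. Preliminaries

### A. Iterative compression of time evolution

Let $|\psi_0\rangle$ be an $n$-qubit state and let $\rho_0=|\psi_0\rangle\langle\psi_0|$. As in Ref. [2], the ansatz is

$$
U(\boldsymbol\theta)=V_Me^{-i\theta_M\sigma_M}\cdots V_1e^{-i\theta_1\sigma_1},\tag{1}
$$

with fixed unitaries $V_j$ and Hermitian generators satisfying $\sigma_j^2=\mathbb 1$. Given the parameters $\boldsymbol\theta^*$ from the previous iteration, the next iteration minimizes

$$
\mathcal L(\boldsymbol\theta)=1-|\langle\phi|U(\boldsymbol\theta)|\psi_0\rangle|^2,\tag{2}
$$

where the target state is

$$
|\phi\rangle=e^{-iH\delta t}\,U(\boldsymbol\theta^*)|\psi_0\rangle .\tag{3}
$$

Here $H$ is the Hamiltonian and $\delta t\ge0$ is the time-step. We write

$$
\lambda_{\max}=\|H\|_\infty,\qquad \tau=\lambda_{\max}\,\delta t .
$$

Ref. [2] calls $\lambda_{\max}$ the largest eigenvalue of $H$, and its proof uses it as the largest eigenvalue in absolute value. We follow the proof.

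### B. Loss variance and barren plateaus

A loss has a barren plateau if its variance over the full parameter space is exponentially small in $n$. For a warm start, the relevant distribution is instead the uniform one on a hypercube of half-width $r>0$ around $\boldsymbol\theta^*$. All expectations and variances below are therefore taken over

$$
\boldsymbol\theta=\boldsymbol\theta^*+\boldsymbol\alpha,\qquad \alpha_1,\dots,\alpha_M\ \text{independent and uniform on }[-r,r].
$$

We write $[x]_+=\max(x,0)$.

## III. Main Results

### A. Overview of analysis

An early gradient estimate for this scheme is due to Haug and Kim [4], who approximate the fidelity by a Gaussian. The rigorous proof in Ref. [2] integrates out the angles one at a time, comparing the first two moments of the loss at each gate. This produces a recursively defined mixed state. The recursion is then unrolled into a leading term and an unknown remainder, and the bound is minimized over that remainder.

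Later work has covered more general settings. Mhiri et al. [5] bound the variance around any point with sufficient curvature, using averaged Taylor remainders and operator estimates. Related bounds are known for iterative ground-state preparation [6] and for non-linear losses [7]. Žunkovič et al. [8] combine the law of total variance with a comparison to a parabola, inside the tracking region of their convergence analysis. Kulshrestha et al. [9] obtain a simple diagnostic from the average of $U\otimes U^*$, and point out that it is not by itself a gradient guarantee.

We keep two ideas from Ref. [2]. One is to extract the variance from the first gate, which produces the factor $\operatorname{Var}[\cos^2\alpha_1]$. The other is that a state having fidelity $F$ with one of two orthogonal states has fidelity at most $1-F$ with the other.

The simplification comes from using this orthogonality before averaging, at every point of the hypercube. Ref. [2] uses it after averaging, at the center. In the new order, all that remains is to bound one squared amplitude from below. By convexity it suffices to average the amplitude itself, which is linear in each gate, and

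$$
\mathbb E\big[e^{-i\alpha_j\sigma_j}\big]=\mathbb E[\cos\alpha_j]\,\mathbb 1-i\,\mathbb E[\sin\alpha_j]\,\sigma_j=\frac{\sin r}{r}\,\mathbb 1 .\tag{4}
$$

Each of the other $M-1$ rotations thus contributes only a scalar, whatever the fixed gates are.

### B. Lower bound on the variance

**Theorem 1** (Lower bound on the loss variance, Informal). *Suppose that $\operatorname{Tr}[\rho_0\sigma_1\rho_0\sigma_1]=0$ and that $\lambda_{\max}\delta t\le c$ for a constant $c<\pi/4$. Let $r=\eta/\sqrt M$ for a sufficiently small constant $\eta>0$. Then, at every iteration,*

$$
\operatorname{Var}[\mathcal L]\in\Omega(1/M^2).
$$

*In particular, the variance is $\Omega(1/\operatorname{poly}(n))$ if $M\in\mathcal O(\operatorname{poly}(n))$.*

The formal version is proved in Appendix B, and it contains the formal Theorem 1 of Ref. [2]. It also covers longer time-steps. In Ref. [2] the admissible width shrinks to zero as $\delta t$ approaches $1/(2\lambda_{\max})$. Here the single choice $r=1/(2\sqrt M)$ gives $\operatorname{Var}[\mathcal L]\ge 1/(1890M^2)$ for all $\delta t\le 1/(2\lambda_{\max})$.

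### C. Tightness of the bound

Ref. [2] displays the rate $\Omega(1/M)$ in its informal statement, while its formal statement and proof give $\Omega(1/M^2)$. The following example shows that the formal rate is the correct one.

Take $|\psi_0\rangle=|0\cdots0\rangle$, $\boldsymbol\theta^*=\boldsymbol 0$ and $V_j=\mathbb 1$ for all $j$. Let $\sigma_1=X_1$, let $\sigma_j=Z_2$ for $j\ge2$, and let $H=\lambda_{\max}Y_1$. The orthogonality hypothesis holds. Up to a phase, the amplitude in Eq. (2) is $\cos\tau\cos\alpha_1-i\sin\tau\sin\alpha_1$. Hence $1-\mathcal L=\sin^2\tau+\cos(2\tau)\cos^2\alpha_1$, and Lemma 1 in Appendix A gives

$$
\operatorname{Var}[\mathcal L]=\cos^2(2\tau)\operatorname{Var}[\cos^2\alpha_1]\le\frac{4r^4}{45}.\tag{5}
$$

This is $\mathcal O(1/M^2)$ when $r\in\Theta(1/\sqrt M)$, so the hypotheses of Theorem 1 cannot give a better rate. The variance vanishes at $\tau=\pi/4$, so the threshold on the time-step is also optimal.

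Only one gate moves the state in this example. The rate $1/M$ does hold when many gates do so. Let $w_j=1-\langle\sigma_j\rangle^2$, where the expectation value is taken in the state entering the $j$-th rotation of $U(\boldsymbol\theta^*)$.

**Theorem 2** (Many non-trivial gates, Informal). *Suppose that a constant fraction of the $w_j$ are bounded below by a positive constant. If $\lambda_{\max}\delta t\le c$ and $r=\eta/\sqrt M$ for sufficiently small constants $c,\eta>0$, then $\operatorname{Var}[\mathcal L]\in\Omega(1/M)$.*

The proof, in Appendix C, applies the same argument to every gate and adds the contributions.

### D. Outlook on other iterative approaches

The Hamiltonian enters the proof of Theorem 1 only through the fidelity at the center of the hypercube,

$$
F=|\langle\phi|U(\boldsymbol\theta^*)|\psi_0\rangle|^2 .\tag{6}
$$

We therefore also recover the extension to arbitrary targets in Theorem 4 of Ref. [2].

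**Theorem 3** (General fidelity losses, Informal). *Let $|\phi\rangle$ be any state and suppose that $\operatorname{Tr}[\rho_0\sigma_1\rho_0\sigma_1]=0$. If $F-1/2$ is bounded below by a positive constant and $r=\eta/\sqrt M$ for a sufficiently small constant $\eta>0$, then $\operatorname{Var}[\mathcal L]\in\Omega(1/M^2)$.*

The formal version is in Appendix D. A margin above $1/2$ is needed, since the example above has $F=1/2$ and a constant loss at $\tau=\pi/4$.

## IV. Discussion

The proof gives a direct reason for the width $1/\sqrt M$. Each randomized angle multiplies the mean amplitude by $\sin r/r\approx1-r^2/6$, so the mean fidelity stays above $1/2$ while $Mr^2$ and $\tau$ are small. The first gate rotates between two orthogonal states, which cannot both have mean fidelity above $1/2$ with the target. The loss must therefore depend on the first angle.

A large variance does not imply that training succeeds. Ref. [2] studies that question through separate results on approximate convexity and on the motion of the minimum, which we have not revisited. Our argument also uses independent angles and generators that square to the identity. For correlated parameters and general generators we refer to Ref. [5].

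## Appendix A: Preliminaries

The numerical constants come from two averages over a single angle,

$$
s=\mathbb E[\cos\alpha_1]=\frac{\sin r}{r},\qquad v(r)=\operatorname{Var}[\cos^2\alpha_1]>0 .
$$

The lower bound on $v(r)$ below is the one used in Ref. [2].

**Lemma 1.** *For all $r>0$,*

$$
s^{2(M-1)}\ge1-\frac{(M-1)r^2}{3},\qquad \frac{4r^4}{45}\Big(1-\frac{4r^2}{7}\Big)\le v(r)\le\frac{4r^4}{45}.
$$

*Proof.* We have $s^2=(1-\cos2r)/(2r^2)\ge1-r^2/3$. Bernoulli's inequality, $s^{2(M-1)}\ge1-(M-1)(1-s^2)$, then gives the first claim.

For the second, put $x=4r$. Direct integration gives $8x^2v(r)=x^2+x\sin x+4\cos x-4$. The right-hand side and its first three derivatives vanish at $x=0$. Its fourth derivative is $x\sin x$, which lies between $x^2-x^4/6$ and $x^2$. Integrating four times places $8x^2v(r)$ between $x^6/360-x^8/10080$ and $x^6/360$, which is the claim. ∎

## Appendix B: Lower bound on the variance of the loss

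### 1. The bound for an arbitrary target

**Proposition 1.** *Let $|\phi\rangle$ be any state, with $\mathcal L$ as in Eq. (2) and $F$ as in Eq. (6). If $\operatorname{Tr}[\rho_0\sigma_1\rho_0\sigma_1]=0$, then*

$$
\operatorname{Var}[\mathcal L]\ge v(r)\,\big[\,2Fs^{2(M-1)}-1\,\big]_+^2 .\tag{B1}
$$

*Proof.* Write $U(\boldsymbol\theta)=We^{-i\alpha_1\sigma_1}$ with $W=U(\theta_1^*,\theta_2,\dots,\theta_M)$. The amplitudes

$$
a=\langle\phi|W|\psi_0\rangle,\qquad b=-i\langle\phi|W\sigma_1|\psi_0\rangle
$$

are independent of $\alpha_1$, and

$$
1-\mathcal L=|a\cos\alpha_1+b\sin\alpha_1|^2=|b|^2+\big(|a|^2-|b|^2\big)\cos^2\alpha_1+\operatorname{Re}(a\bar b)\sin2\alpha_1 .\tag{B2}
$$

The first term is independent of $\alpha_1$ and the last is odd in $\alpha_1$. The covariance of $1-\mathcal L$ with $\cos^2\alpha_1$ is therefore $v(r)\,\mathbb E[|a|^2-|b|^2]$. By the Cauchy–Schwarz inequality,

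$$
\operatorname{Var}[\mathcal L]\ge v(r)\,\big(\mathbb E[|a|^2-|b|^2]\big)^2 .\tag{B3}
$$

The hypothesis says that $|\psi_0\rangle$ and $\sigma_1|\psi_0\rangle$ are orthonormal, so $|a|^2+|b|^2\le1$ by Bessel's inequality. Independence and Eq. (4) give $\mathbb E[W]=s^{M-1}U(\boldsymbol\theta^*)$. Using Jensen's inequality,

$$
\mathbb E[|a|^2-|b|^2]\ \ge\ 2\,\mathbb E[|a|^2]-1\ \ge\ 2\,|\mathbb E[a]|^2-1\ =\ 2Fs^{2(M-1)}-1 .\tag{B4}
$$

Substituting this into Eq. (B3) proves the claim. ∎

### 2. Proof of Theorem 1

**Theorem 1** (Lower bound on the loss variance, Formal). *Let the target be given by Eq. (3), and suppose that $\operatorname{Tr}[\rho_0\sigma_1\rho_0\sigma_1]=0$. For every $\boldsymbol\theta^*$, every $r>0$ and every $\tau=\lambda_{\max}\delta t\le\pi/4$,*

$$
\operatorname{Var}[\mathcal L]\ge v(r)\,\Big[\cos2\tau-\tfrac23(M-1)r^2\Big]_+^2 .\tag{B5}
$$

*In particular, suppose that $0<r_0<1$ and*

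$$
\tau\le\frac12,\qquad (M-1)\,r^2\le\frac{3r_0^2\,(1-4\tau^2)}{2\,(1-2\tau^2)} .\tag{B6}
$$

*Then*

$$
\operatorname{Var}[\mathcal L]\ge\frac{4r^4}{45}\Big(1-\frac{4r^2}{7}\Big)\big[(1-r_0^2)(1-2\tau^2)\big]^2 ,\tag{B7}
$$

*which is $\Omega(1/M^2)$ for fixed $r_0$ and $r\in\Theta(1/\sqrt M)$.*

*Proof.* The spectrum of $H\delta t$ lies in $[-\tau,\tau]$. Taking expectation values in the state $U(\boldsymbol\theta^*)|\psi_0\rangle$ gives the standard speed-limit estimate (cf. Ref. [4])

$$
\sqrt F=|\langle e^{iH\delta t}\rangle|\ge\langle\cos(H\delta t)\rangle\ge\cos\tau .
$$

By Lemma 1 and $F\le1$,

$$
2Fs^{2(M-1)}-1\ \ge\ 2F-1-\tfrac23(M-1)r^2\ \ge\ \cos2\tau-\tfrac23(M-1)r^2 .
$$

Proposition 1 now gives Eq. (B5).

Since $1-4\tau^2\le(1-2\tau^2)^2$, Eq. (B6) implies $\tfrac23(M-1)r^2\le r_0^2(1-2\tau^2)$. Also $\cos2\tau\ge1-2\tau^2$. The bracket in Eq. (B5) is thus at least $(1-r_0^2)(1-2\tau^2)>0$, and the lower bound on $v(r)$ gives Eq. (B7). ∎

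The conditions in Eq. (B6) are exactly those of the formal Theorem 1 of Ref. [2]. The conclusion there is Eq. (B7) with the smaller non-negative number $(1-r_0)(1-4\tau^2)$ inside the square, so that theorem follows. (Both bounds are trivial if $4r^2>7$.)

The informal version follows from Eq. (B5) for any $\eta^2<\tfrac32\cos2c$. For $\tau\le1/2$ and $r=1/(2\sqrt M)$, the bracket is at least $1/3$ and $v(r)\ge1/(210M^2)$. This gives the value quoted in Section III B.

## Appendix C: Many non-trivial gates

Adding up single-parameter contributions to a variance is a standard projection argument [10]. Such sums appear for quantum losses in Ref. [5].

**Theorem 2** (Many non-trivial gates, Formal). *Let the target be given by Eq. (3). For every $\boldsymbol\theta^*$, $r>0$ and $\tau\ge0$, with no orthogonality hypothesis,*

$$
\operatorname{Var}[\mathcal L]\ge v(r)\sum_{j=1}^M\Big[w_j-2\tau-\tfrac23(M-1)r^2\Big]_+^2 .\tag{C1}
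$$

*In particular, let $\kappa,w>0$ be constants and suppose that $w_j\ge w$ for at least $\kappa M$ indices. If $\tau\le w/8$ and $r=\eta/\sqrt M$ for a constant $0<\eta\le\sqrt{3w/8}$, then $\operatorname{Var}[\mathcal L]\ge\kappa Mv(r)w^2/4\in\Omega(1/M)$.*

*Proof.* Let $A_j$ and $B_j$ be the values of $1-\mathcal L$ at $\alpha_j=0$ and $\alpha_j=\pi/2$, with the other angles left random. Expanding the $j$-th rotation as in Eq. (B2) shows that the covariance of $1-\mathcal L$ with $\cos^2\alpha_j$ is $v(r)\,\mathbb E[A_j-B_j]$. The variables $\cos^2\alpha_j$ are independent, so they become orthonormal when centered and divided by $\sqrt{v(r)}$. Bessel's inequality gives

$$
\operatorname{Var}[\mathcal L]\ge v(r)\sum_{j=1}^M\big(\mathbb E[A_j-B_j]\big)^2 .\tag{C2}
$$

Put $p=s^{2(M-1)}$ and $P=|\phi\rangle\langle\phi|$. With $\boldsymbol e_j$ the $j$-th coordinate vector, define

$$
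|\chi\rangle=U(\boldsymbol\theta^*)|\psi_0\rangle,\qquad |\chi_j\rangle=U(\boldsymbol\theta^*+\tfrac\pi2\boldsymbol e_j)|\psi_0\rangle,\qquad D_j=|\chi\rangle\langle\chi|-|\chi_j\rangle\langle\chi_j| .
$$

By Eq. (4), the output vectors at $\alpha_j=0$ and $\alpha_j=\pi/2$ have means $s^{M-1}|\chi\rangle$ and $s^{M-1}|\chi_j\rangle$. Convexity of the squared norm then gives

$$
\mathbb E[A_j]\ge p\,\|P\chi\|^2,\qquad \mathbb E[1-B_j]\ge p\,\|(\mathbb 1-P)\chi_j\|^2 .
$$

Adding these and using $\|D_j\|_\infty\le1$, we obtain

$$
\mathbb E[A_j-B_j]\ \ge\ p\,\big(1+\langle\phi|D_j|\phi\rangle\big)-1\ \ge\ \langle\phi|D_j|\phi\rangle-2(1-p).
$$

Since $e^{-i\pi\sigma_j/2}=-i\sigma_j$, we have $\langle\chi|D_j|\chi\rangle=1-|\langle\chi|\chi_j\rangle|^2=w_j$. Moreover $\|\phi-\chi\|\le\|e^{-iH\delta t}-\mathbb 1\|_\infty\le\tau$, so $\langle\phi|D_j|\phi\rangle\ge w_j-2\tau$. Finally, $1-p\le(M-1)r^2/3$ by Lemma 1. Substituting these bounds into Eq. (C2) proves Eq. (C1).

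Under the additional assumptions, at least $\kappa M$ of the brackets in Eq. (C1) are at least $w/2$. This gives the last claim. ∎

## Appendix D: Other iterative approaches

**Theorem 3** (General fidelity losses, Formal). *Let $|\phi\rangle$ be any state with $F\ge1/2$, and suppose that $\operatorname{Tr}[\rho_0\sigma_1\rho_0\sigma_1]=0$. If $0<r_0<1$ and*

$$
(M-1)\,r^2\le3r_0^2\,\frac{2F-1}{2F},\tag{D1}
$$

*then*

$$
\operatorname{Var}[\mathcal L]\ge\frac{4r^4}{45}\Big(1-\frac{4r^2}{7}\Big)\big[(1-r_0^2)(2F-1)\big]^2 .
$$

*Proof.* Lemma 1 and Eq. (D1) give

$$
2Fs^{2(M-1)}-1\ \ge\ 2F-1-\tfrac23F(M-1)r^2\ \ge\ (1-r_0^2)(2F-1)\ \ge\ 0 .
$$

Now apply Proposition 1 and the lower bound on $v(r)$. ∎

The formal Theorem 4 of Ref. [2] prints $1+2F$ in the numerator of Eq. (D1). Its proof imposes $1-(M-1)r^2/(3r_0^2)\ge1/(2F)$, which rearranges to Eq. (D1) as written here.
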